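# The Exact Minimax I-MSE for Multivariate Densities under Total Variation and Sobolev Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Upper bounds for the integrated mean squared error of density estimators can be given in terms of the maximum of the density and the total variation of one of its derivatives. This article finds the best possible such bound, over all estimators and with the exact asymptotic constant, when the dimension is large relative to the smoothness. The result covers bounded densities of bounded variation in every dimension $d\ge2$. More generally, it covers every integer-order Sobolev or total variation class on $\mathbb R^d$ which is not locally compactly embedded in $L^2$, with no conditions on the tails. The minimax constant equals the best constant in an entropy inequality of Gagliardo–Nirenberg type. For bounded variation it is explicit, and for $d\ge3$ it differs from the value suggested by normal approximation. One estimator, built from local likelihood ratio tests, attains the constant for all these classes simultaneously.

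**Key words:** *adaptive estimation, bounded variation, density estimation, exact minimax constant, isoperimetric inequality, likelihood ratio, upper bounds*

## 1. Introduction

Let $X_1,\ldots,X_n$ be independent with density $p$ on $\mathbb R^d$, and write $\mathrm{MISE}(\hat p_n)=\mathrm E\int(\hat p_n-p)^2\,dx$. Hjort and Ushakov (1999) bound the MISE of univariate kernel estimators in terms of the total variation of $p$ or of a derivative. In their Section 5.3 they use such bounds to choose a sample size which secures a given precision over a whole class. In this article we determine the best guarantee of this kind that any estimator can give, for multivariate classes of low smoothness.

For an integer $s\ge1$ and a number $r\ge1$, put
$$\mathbf V(p)=\int|D^sp|^r\,dx,$$
where $D^sp$ is the vector of weak derivatives of order $s$ and $|\cdot|$ is any fixed norm. For $r=1$ we allow $D^sp$ to be a measure, so that $\mathbf V(p)$ is the total variation of $D^{s-1}p$. Let $\mathcal P(v,a)$ be the class of densities with $\mathbf V(p)\le v$ and $p\le a$. We assume throughout that
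$$\frac1r\ge\frac12+\frac sd,\qquad\text{and put}\quad\alpha=\frac{sr}d. \tag{1.1}$$
The case of equality is termed *critical*. We shall prove that, for all $v,a>0$,
$$\inf_{\hat p_n}\sup_{p\in\mathcal P(v,a)}\mathrm{MISE}(\hat p_n)=\{\kappa+o(1)\}\,v\,a^{2-r-\alpha}\Bigl(\frac{\alpha\log n}n\Bigr)^{\alpha}. \tag{1.2}$$
Here $\kappa$ is the smallest number such that
$$\int(g-c)^2\,dx\le\kappa\,\mathbf V(g)\Bigl\{\int\Bigl(g\log\frac gc-g+c\Bigr)dx\Bigr\}^{\alpha} \tag{1.3}$$
for all $c\in(0,1]$ and all $g:\mathbb R^d\to[0,1]$ for which both factors on the right are finite. For densities of bounded variation in the plane, the right hand side of (1.2) is asymptotic to $v\{a\log n/(4\pi n)\}^{1/2}$.

Exact constants in density estimation are known for $L^2$ ellipsoids (Efroimovich and Pinsker, 1982) and for Hölder classes under sup-norm loss (Korostelev and Nussbaum, 1999). Both are Gaussian in nature. In the range (1.1), rates have been obtained up to constant or logarithmic factors by Goldenshluger and Lepski (2014); see also Lepski and Willer (2019). For bounded variation in regression and white noise, the rate $n^{-1/d}$ is established up to logarithmic factors by Hütter and Rigollet (2016), Sadhanala, Wang and Tibshirani (2016), del Álamo, Li and Munk (2021) and Hu, Green and Tibshirani (2022). These works do not identify a minimax constant.

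Section 2 contains the analytic results, of which the main one is Lemma 5. The estimator and its risk bounds are given in Section 3, and the matching lower bound in Section 4. Section 5 discusses consequences and limitations.

## 2. Auxiliary results, via entropy and dyadic cubes

Write $\|\cdot\|_q$ for the $L^q$ norm and $\|\cdot\|=\|\cdot\|_2$. Constants $C$ may depend on $d,s,r$ and the norm $|\cdot|$. Constants $C_k$ and $c_k$ are positive and depend only on $d,s$ and an integer $k$. A *polynomial* always has total degree less than $s$. Condition (1.1) gives $\alpha\le1-r/2$, $sr<d$ and $2s\le d$.

For $x,y\ge0$ let $H(x,y)=x\log(x/y)-x+y$, with $H(0,y)=y$ and $H(x,0)=\infty$ for $x>0$. This function is jointly convex, lower semicontinuous and homogeneous of degree one, hence subadditive. By Taylor's formula,
$$H(x,y)=(x-y)^2\int_0^1\frac{(1-t)\,dt}{y+t(x-y)}\ge\frac{(x-y)^2}{2\max(x,y)}. \tag{2.1}$$

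**Lemma 1.** *(i) We have $0<\kappa<\infty$, and $\kappa$ is unchanged if $g-c$ is required to be smooth with compact support.*

*(ii) In the critical case $\kappa=2^\alpha S^r$, where $S$ is the best constant in the Sobolev inequality $\|u\|\le S\,\mathbf V(u)^{1/r}$, $u\in L^2$.*

*(iii) If $s=r=1$, the norm is Euclidean, and $\omega_d$ is the volume of the unit ball, then*
$$\kappa=\frac{\gamma_d}{d\,\omega_d^{1/d}},\qquad\gamma_d=\sup_{0\le x<1}\frac{1-x}{(1-x+x\log x)^{1/d}}. \tag{2.2}$$

**Proof.** (i) Let $u\in L^2$ have $\mathbf V(u)<\infty$, and define $1/r_j=1/r-(s-j)/d$ for $0\le j<s$. By Sobolev's theorem there is a polynomial $P$ with $\|D^j(u-P)\|_{r_j}\le C\,\mathbf V(u)^{1/r}$ for all these $j$. Since $u\in L^2$, we have $P=0$.

Let $\chi$ be smooth with compact support, $0\le\chi\le1$ and $\chi=1$ on the unit ball, and put $u_R=\chi(\cdot/R)u$. By Hölder's inequality, the term of $D^su_R$ containing $D^ju$, $j<s$, has $L^r$ norm at most $C\|1_{|x|>R}D^ju\|_{r_j}$, which tends to zero. Thus $u_R\to u$ in $L^2$ and $\mathbf V(u_R)\to\mathbf V(u)$.

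Apply this to $u=g-c$, which is in $L^2$ by (2.1). The function $c+u_R$ takes values in $[0,1]$, and $H(c+u_R,c)\le H(g,c)$. Mollification increases neither $\mathbf V$ nor $\int H$. This proves the second claim.

Next, $|u|\le1$ and $r_0=r/(1-\alpha)\le2$, so $\|u\|^{2(1-\alpha)}\le\|u\|_{r_0}^r\le C\,\mathbf V(u)$. Together with $\|u\|^2\le2\int H(g,c)$ this gives $\kappa<\infty$. Positivity is clear.

(ii) Now $2=r+2\alpha$, so $\|u\|^2\le S^r\mathbf V(u)\{2\int H(g,c)\}^\alpha$. Conversely, take $g=c+tu$ with $c<1$ and $u$ smooth with compact support. As $t\to0$ we have $\int H(g,c)\sim t^2\|u\|^2/(2c)$, whence $\kappa\ge(2c)^\alpha\|u\|^r/\mathbf V(u)$. Let $c\to1$ and use the approximation in (i).

(iii) For $x\in[0,1]$, $c\in(0,1]$ and $y=|x-c|$ we claim that $H(x,c)\ge H(1-y,1)$. If $x<c$, the denominator in (2.1) is at most $1-ty$, and the claim follows. If $x>c$, it is at most $1-(1-t)y$, and we use
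$$\int_0^1\frac{t\,dt}{1-ty}\ge\int_0^1\frac{(1-t)\,dt}{1-ty}.$$
Hence $|x-c|\le\gamma_dH(x,c)^{1/d}$. Hölder's inequality and the isoperimetric Sobolev inequality (Federer and Fleming, 1960) give
$$\|u\|^2\le\gamma_d\Bigl\{\int H(g,c)\Bigr\}^{1/d}\|u\|_{d/(d-1)}\le\frac{\gamma_d}{d\,\omega_d^{1/d}}\Bigl\{\int H(g,c)\Bigr\}^{1/d}\mathbf V(u).$$
For the converse, take $c=1$ and let $g$ equal $x$ on a ball and $1$ elsewhere. ∎

A *grid* with origin $z$ and top side $L$ consists of the cubes $z+2^{-i}L(m+[0,1)^d)$, $m\in\mathbb Z^d$, of levels $i=0,1,\ldots$. Let $h_A$ and $|A|$ be the side and volume of a cube $A$. Let $\Pi_A$ be the orthogonal projection onto the polynomials restricted to $A$, and $\Pi_i$ the sum of the $\Pi_A$ of level $i$. For $A$ of level $i$, put
$$T_A=1_A(\Pi_{i+1}-\Pi_i),\qquad w_A=\|T_Ap\|.$$
The $T_A$ are mutually orthogonal projections of finite rank.

In the rest of this section $p$ is a nonnegative integrable function, not necessarily a density. We write $\mu$ for the measure $|D^sp|^r$, of total mass $\mathbf V(p)$. The Poincaré inequality and the equivalence of norms in finite dimensions give, for every polynomial $P$,
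$$\int_A|p-\Pi_Ap|^r\le Ch_A^{sr}\mu(A),\qquad w_A\le Ch_A^{-d/2}\int_A|p-P|. \tag{2.3}$$
Put $\theta=d(1-r/2-\alpha)\ge0$, which vanishes exactly in the critical case. If $p\le1$, then $|p-\Pi_Ap|\le C$ on $A$, and (2.3) yields
$$\int_A(p-\Pi_Ap)^2\le Ch_A^{sr}\mu(A),\qquad w_A^r\le Ch_A^{-\theta}\mu(A). \tag{2.4}$$

For the critical case with $r=1$ we need the following known result. Let $d\ge2$, let $u\in L^1(\mathbb R^d)$ have total variation $V$, and let $E_i$ denote averaging over the cubes of level $i$. Then the Haar details $b_A=h_A^{-1}\|1_A(E_{i+1}u-E_iu)\|_1$ satisfy
$$\#\{A:b_A>t\}\le CV/t\quad\text{for all }t>0. \tag{2.5}$$
This is due to Cohen, DeVore, Petrushev and Xu (1999) for $d=2$. For general $d$, see Cohen, Dahmen, Daubechies and DeVore (2003) and Wojtaszczyk (2003).

**Lemma 2.** *If $p\le1$ and $\mathbf V(p)\le v$, then for every grid and every $t>0$,*
$$\sum_A\min(w_A^2,t)\le Cvt^\alpha.$$

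**Proof.** By (2.4), the cubes of side $h$ contribute at most $Cv\min(h^{sr},t^{1-r/2}h^{-\theta})$. If $\theta>0$, we sum the two geometric series which meet at $h=t^{1/d}$.

If $\theta=0$, it suffices to prove that $\#\{A:w_A>t\}\le Cvt^{-r}$ and to integrate. First let $r>1$, and let $F$ be the dyadic maximal function of $|D^sp|$. By (2.3) and the $L^1$ Poincaré inequality, $w_A\le C|A|^{1/r}F(x)$ for $x\in A$. The maximal inequality gives
$$\#\{A:w_A>t\}=\int\sum_{A\ni x,\ w_A>t}|A|^{-1}dx\le Ct^{-r}\int F^r\le Cvt^{-r}.$$

Now let $r=1$ and $d=2s$. By (2.3) and the Poincaré inequality of order $s-1$, $w_A$ is at most a constant times the sum, over the derivatives $u$ of $p$ of order $s-1$, of
$$h_A^{-1}\int_A|u-E_iu|\le\sum_{j\ge0}2^{-j}S_j(A).$$
Here $S_j(A)$ is the sum of $b_{A'}$ over the $2^{jd}$ cubes $A'\subset A$ lying $j$ levels below $A$.

If $S_j(A)>t$, then either one term exceeds $t$, or the terms in $(2^{-jd-1}t,t]$ add up to more than $t/2$. By (2.5), all the $b_{A'}$ in a range $(x/2,x]$ add up to at most $Cv$. Hence $\#\{A:S_j(A)>t\}\le C(j+1)v/t$. Finally, $\sum_j2^{-j}S_j(A)>t$ implies $S_j(A)>2^{j/2}t/4$ for some $j$, and summing over $j$ completes the proof. ∎

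We next group $k$ levels together, where $2^k\ge s$. A cube $Q$ of level $i$ is divided into $2^{kd}$ *cells* of level $i+k$. The *block* of $Q$ consists of the cubes $A\subset Q$ of levels $i,\ldots,i+k-1$. Put
$$\Delta_Q=1_Q(\Pi_{i+k}-\Pi_i)p,$$
so that $\|\Delta_Q\|^2$ is the sum of $w_A^2$ over the block.

Fix a basis of the polynomials whose members are strictly positive on the closed unit cube and add up to one, for example the Bernstein basis of a large simplex. Transplanting it to each cell gives nonnegative functions $e_1,\ldots,e_M$ with sum $1_Q$. Write $f[j]=\int e_jf$. These numbers determine $\Pi_{i+k}f$ on $Q$, and are determined by it.

Let $\mathcal N$ be the set of probability vectors of the form $(P[j])_j$, with $P$ a polynomial. It is compact and convex, and contains the strictly positive vector $\pi^0$ given by a constant $P$. Let $p_Q$ be the mean of $p$ on $Q$. Cubes with $p_Q=0$ contribute nothing below and are ignored. Put $\pi_j=p[j]/(p_Q|Q|)$ and
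$$I(Q)=p_Q|Q|\min_{\rho\in\mathcal N}\sum_j\pi_j\log\frac{\pi_j}{\rho_j}.$$
Let $\pi^*$ attain the minimum, and let $P_Q$ be the polynomial with $P_Q[j]=p_Q|Q|\pi_j^*$. Then $I(Q)=\sum_jH(p[j],P_Q[j])$. Finally put $U=1_Q(\Pi_{i+k}p-P_Q)$, and let a bar denote averaging over cells.

**Lemma 3.** *If $p\le a$, then, with $C$ depending only on $d$ and $s$,*
$$\sup_Q|P_Q|\le Ca,\qquad\|\Delta_Q\|^2\le\|U\|^2\le CaI(Q),\qquad\int_QH(\bar p,\bar P_Q)\le I(Q).$$
*Furthermore, $I(Q)\le C_k\|\Delta_Q\|^2/p_Q$.*

**Proof.** Let $k_0$ be the least integer with $2^{k_0}\ge s$. A polynomial is determined by its integrals over the $2^{k_0d}$ equal subcubes of $Q$. For $P_Q$ these are nonnegative, with sum at most $a|Q|$, and the first bound follows.

If $h$ is the side of a cell, then $p[j]$ and $P_Q[j]$ are at most $Cah^d$. By (2.1),
$$\|U\|^2\le Ch^{-d}\sum_j(p[j]-P_Q[j])^2\le CaI(Q).$$
Also $\Delta_Q=U-\Pi_QU$, which gives the second bound. The third is subadditivity of $H$.

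For the last bound we may assume by homogeneity that $Q$ is the unit cube and $p_Q=1$. The polynomial $P=\Pi_Qp$ has integral one, so its $L^2$ norm on each cell is at least $c_k$. If $\|\Delta_Q\|$ is below a small constant depending on $d,s,k$, the same is true of $\Pi_{i+k}p$, with a smaller $c_k$. Since $p\ge0$, the norm of $\Pi_{i+k}p$ on a cell is at most $C_k\pi_j$ for each $j$ belonging to that cell. Thus all $\pi_j\ge c_k$.

As $|\pi_j-P[j]|\le\|\Delta_Q\|$, for small enough $\|\Delta_Q\|$ also all $P[j]\ge c_k/2$. Then
$$I(Q)\le\sum_j(\pi_j-P[j])^2/P[j]\le C_k\|\Delta_Q\|^2.$$
For larger $\|\Delta_Q\|$, use $I(Q)\le\max_j\log(1/\pi_j^0)$. ∎

The next lemma brings in the constant $\kappa$. Its proof is a concentration-compactness argument, in the manner of Lions (1985) and Jaffard (1999). Call a cube $A$ in the block of $Q$ *$b$-interior* if $h_A$ is at least $2^b$ times the side of a cell, and the concentric cube $2^bA$ lies in $Q$.

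**Lemma 4.** *For each $K\ge1$ there is an integer $b$, not depending on $k$, with the following property. Let $p\le1$ and $I(Q)\le1$. Let $\mathcal A$ be a set of at most $K$ cubes which are $b$-interior and have $|A|\ge1/K$, and also $|A|\le K$ if $\theta>0$. Let $W$ be a union of at most $K$ cells. Then*
$$\sum_{A\in\mathcal A}w_A^2\le\kappa\,\mu(Q\setminus W)+1/K.$$

**Proof.** Suppose there is a sequence of counterexamples with $b\to\infty$. We suppress its index and pass freely to subsequences. By Lemma 3, $\|U\|$ and the left hand side are bounded, and hence so is $\mu(Q\setminus W)$. Note that $w_A=\|T_AU\|$, that $|Q|\to\infty$, and that $k\to\infty$.

Since $P_Q$ is bounded on $Q$, its gradient is $O(1/h_Q)$ there. If $\sup_QP_Q\ge1+2\varepsilon$ along a subsequence, then $\bar P_Q\ge1+\varepsilon$ on a fixed fraction of $Q$, which contradicts $\int_QH(\bar p,\bar P_Q)\le1$. Hence
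$$\limsup\,\sup_QP_Q\le1. \tag{2.6}$$

We may assume that $\mathcal A$ has a fixed number of members and splits into *clusters* as follows. Within a cluster, ratios of sides are bounded, and so are distances divided by sides. For cubes in different clusters, either the ratio of the sides tends to $0$ or $\infty$, or it has a finite positive limit and the distance divided by the side tends to $\infty$.

Fix a cluster and a cube $A$ in it, with centre $x$. Put $h=h_A$ if $\theta=0$, and $h=1$ if $\theta>0$. Rescale functions by $\tilde f(y)=h^{d/2}f(x+hy)$. In both cases this preserves $\|\cdot\|$ and $\mathbf V$. In the new coordinates $Q$ exhausts $\mathbb R^d$, the side of a cell tends to zero, and we may assume that the cubes of the cluster converge to nondegenerate cubes.

Let $u$ be a weak limit of $\tilde U$ in $L^2$. Since the cells shrink, the rescaled $\bar U$ has the same weak limit. The rescaled projections $T_A$ converge in norm, so Bessel's inequality gives
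$$\limsup\sum_{A\text{ in the cluster}}w_A^2\le\|u\|^2. \tag{2.7}$$

We now bound $\mathbf V(u)$. In the new coordinates, each cell of $W$ and each cube of $\mathcal A$ whose side tends to zero may be assumed to converge to a point or escape to infinity. Let $\Sigma$ be the finite set of limit points, and put
$$m=\sup_E\,\liminf\mu(x+hE),$$
the supremum being over compact sets $E\subset\mathbb R^d\setminus\Sigma$. If one such $E$ is chosen for each cluster, the sets $x+hE$ are eventually disjoint and contained in $Q\setminus W$. Therefore
$$\sum_{\text{clusters}}m\le\liminf\mu(Q\setminus W). \tag{2.8}$$

Let $Z$ be a smooth vector field with compact support in $\mathbb R^d\setminus\Sigma$, and put $\psi=(D^s)^*Z$, where the star denotes the formal adjoint. Then $\psi$ is orthogonal to polynomials. By (2.3), applied on the cells outside $W$, the rescaled $p-\Pi_{i+k}p$ tends to zero in $L^r$ on the support of $Z$. Hence
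$$\Bigl|\int u\psi\Bigr|=\lim\Bigl|\int\tilde p\,\psi\Bigr|\le m^{1/r}\|Z\|_{r'},$$
where $r'$ is the conjugate exponent and $Z$ is measured in the dual norm.

The same bound holds for every smooth $Z$ with compact support. Indeed, multiply $Z$ by a cutoff with values in $[0,1]$, which vanishes within distance $\delta$ of $\Sigma$ and equals one beyond distance $2\delta$. This changes $\int u\psi$ by $O(\delta^{d/2-s})$ times the $L^2$ norm of $u$ on the $2\delta$-neighbourhood of $\Sigma$. The change tends to zero because $d\ge2s$. By duality, $\mathbf V(u)\le m$.

We claim that $\|u\|^2\le\kappa m$. If $\theta=0$, then (2.1), (2.6) and Lemma 3 give $\|\bar U\|^2\le2+o(1)$, so $\|u\|^2\le2$. By Lemma 1(ii),
$$\|u\|^2=\|u\|^{2\alpha}\|u\|^r\le2^\alpha S^rm=\kappa m.$$

If $\theta>0$, then $\bar P_Q(x+\cdot)$ converges locally uniformly to a constant $c$, which lies in $[0,1]$ by (2.6). So $\bar p(x+\cdot)$ converges weakly on bounded sets to $g=c+u$, and $0\le g\le1$. Convexity and lower semicontinuity of $H$ give $\int H(g,c)\le1$. If $c=0$ this forces $u=0$. Otherwise (1.3) gives the claim.

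Summing over clusters and using (2.7) and (2.8), we reach a contradiction. ∎

Now let the origin $z$ be uniform on $[0,L)^d$, and let $i_0$ be independent and uniform on $\{0,\ldots,k-1\}$. Let $\mathcal Q$ be the random family of cubes of levels $i_0,i_0+k,i_0+2k,\ldots$. Their blocks are disjoint.

**Lemma 5.** *There are numbers $\eta_k\to0$, depending only on $d,s,r$ and the norm, such that if $p\le a$ and $\mathbf V(p)\le v$, then for all $L,\sigma>0$,*
$$\mathrm E\sum_{Q\in\mathcal Q}\|\Delta_Q\|^2\,1\{I(Q)\le\sigma\}\le(\kappa+\eta_k)\,va^{2-r-\alpha}\sigma^\alpha.$$

**Proof.** Dividing $p$ by $a$ and dilating space, we may take $a=\sigma=1$. By Lemma 3, each term of the sum is then at most $C$.

Fix $K\ge1$ and take $b$ from Lemma 4. Call $A$ *significant* if $w_A^2>1/K$ and, when $\theta>0$, also $|A|\le K$. Since $w_A^2\le|A|$, a significant cube has $|A|\ge1/K$. By Lemma 2, every grid has at most $N_0=CvK^{1-\alpha}$ significant cubes.

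Expand each $\|\Delta_Q\|^2$ as a sum of $w_A^2$. The cubes with $w_A^2\le1/K$ contribute at most $CvK^{-\alpha}$, by Lemma 2. When $\theta>0$, those with $|A|>K$ contribute at most $C\sum_{|A|>K}w_A^r\le CvK^{-\theta/d}$, by (2.4). It remains to treat the significant cubes.

Call $Q\in\mathcal Q$ *active* if its block contains a significant cube. The active cubes form a forest under inclusion, with at most $N_0$ members. For active $Q$, let $W_Q$ be the union of its cells which contain a smaller active cube. The sets $Q\setminus W_Q$ are pairwise disjoint. Each cell of $W_Q$ contains a child of $Q$ in the forest, so the total number of such cells is at most $N_0$.

Call an active $Q$ *bad* if its block has more than $K$ significant cubes, or $W_Q$ has more than $K$ cells, or some significant cube in its block is not $b$-interior. The first two conditions hold for at most $2N_0/K$ cubes.

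For the third, condition on the partition of level $i$, which determines the significant cubes of that level. Such a cube lies $j$ levels below the top of a block with probability at most $1/k$, for each $0\le j<k$. Given $j$, its position is uniform among the $2^{jd}$ possible ones. So the probability that it belongs to a block without being $b$-interior is at most
$$\frac1k\Bigl\{b+\sum_{j\ge0}\min(1,d\,2^{b-j})\Bigr\}\le\frac{2b+C}k.$$
Thus the expected number of bad cubes is at most $N_0\{2/K+(2b+C)/k\}$, and each contributes at most $C$.

For the remaining active cubes with $I(Q)\le1$, Lemma 4 bounds the total contribution of the significant cubes by $\kappa\sum_Q\mu(Q\setminus W_Q)+N_0/K\le\kappa v+N_0/K$. Altogether the expectation is at most
$$v\Bigl[\kappa+C\bigl\{K^{-\alpha}+K^{-\theta/d}1\{\theta>0\}+K^{1-\alpha}(b+1)/k\bigr\}\Bigr].$$
Let $k\to\infty$ and then $K\to\infty$. ∎

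## 3. The block likelihood ratio estimator

The estimator keeps a block when a likelihood ratio test rejects the hypothesis that $p$ is a polynomial on $Q$. Block thresholding goes back to Hall, Kerkyacharian and Picard (1998), among others. Multiscale likelihood methods were developed by Kolaczyk and Nowak (2004), and averaging over shifts by Coifman and Donoho (1995).

For a cube $Q$, give each observation $X_l\in Q$ a random label, equal to $j$ with probability $e_j(X_l)$. Let $N_j$ be the label counts and $N$ their sum. Put
$$G_Q=\min_{\rho\in\mathcal N}\sum_jN_j\log\frac{N_j}{N\rho_j},$$
with $G_Q=0$ if $N=0$. Let $\hat f$ be the cellwise polynomial on $Q$ with $\hat f[j]=N_j/n$. Then $\hat\Delta_Q=\hat f-\Pi_Q\hat f$ is unbiased for $\Delta_Q$. For $s=1$ the labels are just the cells, and $G_Q$ is the usual log-likelihood ratio for uniformity.

Take $L=1$, with $z$ and $i_0$ random as above. Let $\mathcal Q_n$ consist of the cubes of $\mathcal Q$ with $|Q|\ge1/n$. Let $\hat p_0$ be the unbiased estimator of $\Pi_{i_0}p$ given by empirical coefficients in an orthonormal basis. For $\ell\ge1$ define
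$$p_{n,k,\ell}=\hat p_0+\sum_{Q\in\mathcal Q_n}\hat\Delta_Q\,1\{G_Q>\tau\},\qquad\tau=(1+1/k)\ell. \tag{3.1}$$
Expectations include the auxiliary randomisation. Averaging an estimator over this randomisation removes it and cannot increase the MISE.

**Lemma 6.** *Let $p\le a$ and $\sigma=(1+2/k)\ell/n$. For each cube $Q$,*
$$\mathrm E\bigl\|\hat\Delta_Q1\{G_Q>\tau\}-\Delta_Q\bigr\|^2\le\|\Delta_Q\|^21\{I(Q)\le\sigma\}+\frac{C_k}{\sqrt\ell}\min\Bigl(\|\Delta_Q\|^2,\frac{a\ell}n\Bigr)+C_k\frac{p_Q}ne^{-\ell}.$$

**Proof.** Write $\Delta,\hat\Delta,G,I$ for short. Put $\nu=\mathrm EN=np_Q|Q|$ and $D=\sum_j\pi_j\log(\pi_j/\pi_j^*)$, so that $nI=\nu D$. Let $x_j=\pi_j/\pi_j^*$, with $x_j=0$ if $\pi_j=0$.

Differentiating along the segment from $\pi^*$ to $\rho\in\mathcal N$ gives $\sum_j\rho_jx_j\le1$, as in Li and Barron (2000). Taking $\rho=\pi^0$ shows that $x_j\le C_k$, and so $D\le C_k$. Define
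$$Y=\sum_jN_j\log x_j,\qquad G_0=\sum_jN_j\log\frac{N_j}{N\pi_j}.$$
Then
$$Y\le G\le G_0+Y. \tag{3.2}$$
The first inequality follows from the log-sum inequality and $\sum_j\rho_jx_j\le1$. The second follows on taking $\rho=\pi^*$.

On a bounded interval, both $x\log^2x$ and $x^{t+1}-1-(t+1)(x-1)$ are at most a constant times $H(x,1)$. Hence, for any $t>0$ depending only on $k$,
$$\mathrm EY=nI,\qquad\operatorname{Var}Y\le C_knI,\qquad\mathrm E(e^{tY}\mid N)\le\exp(C_kND). \tag{3.3}$$

We also have $\mathrm E(e^{\beta G_0}\mid N)\le\{2/(1-\beta)\}^{M-1}$ for $0<\beta<1$. For two labels this follows from Chernoff's bound $\Pr(G_0>x\mid N)\le2e^{-x}$. The general case follows by conditioning on one count at a time; compare Agrawal (2020).

Fix $\beta<1$ with $\beta(1+1/k)>1$. By (3.2), (3.3) and Hölder's inequality, $\mathrm E(e^{\beta G}\mid N)\le C_k\exp(C_kND)$. Since $N$ is binomial and $D\le C_k$,
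$$\mathrm Ee^{\beta G}\le C_ke^{C_knI},\qquad\mathrm E(Ne^{\beta G})\le C_k\nu e^{C_knI}. \tag{3.4}$$

The estimate $\hat\Delta$ is linear in the counts, and vanishes when they are proportional to a member of $\mathcal N$. Pinsker's inequality and a direct variance bound therefore give
$$\|\hat\Delta\|^2\le C_k\frac{NG}{n^2|Q|},\qquad\mathrm E\|\hat\Delta-\Delta\|^2\le C_k\frac{p_Q}n. \tag{3.5}$$
The loss to be bounded equals $\|\hat\Delta-\Delta\|^21\{G>\tau\}+\|\Delta\|^21\{G\le\tau\}$.

First suppose that $nI\le\sqrt\ell$. Then $I\le\sigma$, and $\|\Delta\|^2\le Ca\ell/n$ by Lemma 3. For $G>\tau$ we have $G\le(\tau+1/\beta)e^{\beta(G-\tau)}$. By (3.4), (3.5) and the choice of $\beta$,
$$\mathrm E\bigl(\|\hat\Delta\|^21\{G>\tau\}\bigr)\le C_k\frac{p_Q}n\,\ell\,e^{C_k\sqrt\ell-\beta\tau}\le C_k\frac{p_Q}ne^{-\ell}.$$
Similarly $\Pr(G>\tau)\le C_ke^{-\ell}$. The result follows from $\|\hat\Delta-\Delta\|^2\le2\|\hat\Delta\|^2+2\|\Delta\|^2$.

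Now suppose that $nI>\sqrt\ell$. The last bound of Lemma 3 gives $p_Q/n\le C_k\|\Delta\|^2/\sqrt\ell$, and also $p_Q/n\le a/n$. So the variance in (3.5) is covered by the middle term of the lemma. This settles the case $I\le\sigma$. If $I>\sigma$, then $nI-\tau\ge nI/(k+2)$. By (3.2), (3.3), Chebyshev's inequality and Lemma 3,
$$\|\Delta\|^2\Pr(G\le\tau)\le C_k\frac{\|\Delta\|^2}{nI}\le\frac{C_k}{\ell}\min\Bigl(\|\Delta\|^2,\frac{a\ell}n\Bigr).$$
This proves the claim. ∎

**Theorem 1.** *There are numbers $\eta_k\to0$, depending only on $d,s,r$ and the norm, such that for all $n\ge1$, $\ell\ge1$, $2^k\ge s$ and $p\in\mathcal P(v,a)$,*
$$\mathrm{MISE}(p_{n,k,\ell})\le\Bigl(\kappa+\eta_k+\frac{CC_k}{\sqrt\ell}\Bigr)va^{2-r-\alpha}\Bigl(\frac\ell n\Bigr)^\alpha+\frac{Cva^{2-r}}{n^\alpha}+C_k\Bigl(e^{-\ell}+\frac1n\Bigr).$$

**Proof.** Condition on the grid and on $i_0$. Let $i^*$ be the first of $i_0,i_0+k,\ldots$ with $2^{i^*d}>n$. The decomposition
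$$p=\Pi_{i_0}p+\sum_{Q\in\mathcal Q_n}\Delta_Q+(p-\Pi_{i^*}p)$$
is orthogonal, and each term of (3.1) lies in the corresponding subspace. So the risks add.

The variance of $\hat p_0$ is at most $C_k/n$. By (2.4), applied to $p/a$, we have $\|p-\Pi_{i^*}p\|^2\le Cva^{2-r}n^{-\alpha}$. For the blocks we sum Lemma 6. The $p_Q$ of level $i$ add up to $2^{id}$, so $\sum_{Q\in\mathcal Q_n}p_Q/n\le2$. Lemma 2, applied to $p/a$, gives
$$\sum_Q\min(\|\Delta_Q\|^2,a\ell/n)\le\sum_A\min(w_A^2,a\ell/n)\le Cva^{2-r-\alpha}(\ell/n)^\alpha.$$
Finally, average the leading terms over $z$ and $i_0$ by Lemma 5, and absorb the factor $(1+2/k)^\alpha$ into $\eta_k$. ∎

The estimator (3.1) does not use $v$ or $a$. A small validation sample removes the need to know $s$ and $r$ as well.

**Theorem 2.** *For each $d\ge2$ there is one sequence of estimators $p_n^*$ such that, for all $s,r$ satisfying (1.1), every choice of norm and all $v,a>0$,*
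$$\sup_{p\in\mathcal P(v,a)}\mathrm{MISE}(p_n^*)\le\{\kappa+o(1)\}\,va^{2-r-\alpha}\Bigl(\frac{\alpha\log n}n\Bigr)^\alpha.$$

**Proof.** Let $k=k_n\to\infty$ so slowly that the constants $C_k$ of Theorem 1 are eventually at most $\log\log n$, for all $s\le d/2$. Set aside $m=\lceil n/\log n\rceil$ observations. From the others, compute (3.1) for all $s\le d/2$ and $\ell=1,\ldots,\lceil\log n\rceil$, and truncate each estimate to $[0,\log n]$. For $\log n\ge a$, truncation cannot increase the loss. By Theorem 1, the candidate with the right $s$ and $\ell=\lceil\alpha\log n\rceil$ satisfies the stated bound.

Let $p_n^*$ minimise $\|f\|^2-2m^{-1}\sum f(X_l)$ over the candidates, the sum being over the observations set aside. Condition on the candidates, and let $f_0$ be the one nearest to $p$. Writing $\xi(f)=m^{-1}\sum f(X_l)-\int fp$, we have
$$\|p_n^*-p\|^2\le\|f_0-p\|^2+2\xi(p_n^*-f_0).$$
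For each candidate $f$ and $0<\varepsilon<1$, Bernstein's inequality gives
$$2\xi(f-f_0)\le\varepsilon\|f-f_0\|^2+\frac{Cx\log n}{\varepsilon m}$$
with probability at least $1-e^{-x}$. Take $\varepsilon=1/\log n$, use a union bound over the $O(\log n)$ candidates, and integrate over $x$. This yields
$$(1-2\varepsilon)\,\mathrm E\|p_n^*-p\|^2\le(1+2\varepsilon)\,\mathrm E\|f_0-p\|^2+O(n^{-1}\log^4n).$$
The last term is negligible, since $\alpha\le\frac12$. ∎

## 4. Lower bounds and the exact constant

The prior below places rare perturbations just under the level at which they can be located. This is the idea behind the sparse priors of Donoho and Johnstone (1994).

**Theorem 3.** *Under condition (1.1), formula (1.2) holds for all $v,a>0$, and the estimator of Theorem 2 attains it.*

**Proof.** Only the lower bound remains. Replacing $p(x)$ by $a^{-1}p(a^{-1/d}x)$ divides the supremum and the MISE by $a$, and multiplies $\mathbf V$ by $a^{1-r-\alpha}$. So we may take $a=1$.

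Fix $\varepsilon\in(0,1)$, $c\in(0,1]$ and a smooth $u\ne0$ with compact support and $0\le c+u\le1$. Put $J=\int H(c+u,c)$ and $\ell=\alpha\log n$, and define $h$ and $N$ by
$$h^d=\frac{(1-\varepsilon)\ell}{nJ},\qquad N=\Bigl\lfloor\frac{(1-\varepsilon)v}{h^{d-sr}\,\mathbf V(u)}\Bigr\rfloor.$$

Choose a smooth compactly supported $f_1$ with values in $[0,c]$, equal to $c$ on a cube $B$, with $\int f_1<\frac12$ and $\mathbf V(f_1)\le\varepsilon v/2$. This is achieved by shrinking a fixed function, because $sr<d$. By spreading out a fixed density, choose a smooth density $f_2\le1$ with support disjoint from that of $f_1$ and $\mathbf V(f_2)\le\varepsilon v/2$. Neither function depends on $n$.

Let $B_0$ be a cube containing the support of $u$. Inside $B$ we can place $N$ groups of $T$ disjoint translates of $hB_0$, called *sites*, with $T\asymp h^{-sr}$. Thus $\log T=\{1+o(1)\}\ell$. Choose one site in each group, uniformly and independently, and let $x_1,\ldots,x_N$ be the translations. Put
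$$p=f_1+\sum_{i=1}^Nu\Bigl(\frac{\cdot-x_i}h\Bigr)+\Bigl(1-\int f_1-Nh^d\int u\Bigr)f_2.$$
Since $Nh^d\to0$, the coefficient of $f_2$ lies in $[0,1]$ for large $n$. The derivatives of order $s$ of the summands live on disjoint sets, so $\mathbf V(p)\le\varepsilon v+Nh^{d-sr}\mathbf V(u)\le v$. Hence $p\in\mathcal P(v,1)$.

The likelihood factorises over the groups. Consider one group, and let $q_1,\ldots,q_T$ be the posterior probabilities of its sites. Its contribution to the Bayes risk is
$$h^d\|u\|^2\,\mathrm E\sum_jq_j(1-q_j)=h^d\|u\|^2(1-\mathrm Eq_{\rm true}). \tag{4.1}$$
We show that $\mathrm Eq_{\rm true}\to0$.

Fix the choices in the other groups, and let $p_j$ be the density when site $j$ is chosen. On the union $\Omega$ of the group's sites, all $p_j$ have the same mean $c'$, and $c'\to c$. Let $p'$ equal $c'$ on $\Omega$ and agree with the $p_j$ elsewhere. Put $\Lambda_j=\prod_lp_j(X_l)/p'(X_l)$, so that $q_j=\Lambda_j/\sum_i\Lambda_i$.

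Under $p_j$, the mean of $\log\Lambda_j$ is
$$n\int_\Omega H(p_j,c')\le n\int_\Omega H(p_j,c)=(1-\varepsilon)\ell,$$
because the mean value $c'$ minimises the integral over constants. The variance is $O(\ell)$, since $p_j/c'$ is bounded and $x\log^2x$ is at most a constant times $H(x,1)$ on bounded intervals. So $\Lambda_{\rm true}\le e^{(1-\varepsilon/2)\ell}$ with probability tending to one.

Furthermore, $T^{-1}\sum_j\Lambda_j$ is the likelihood ratio of the mixture with respect to sampling from $p'$. Under the mixture it is therefore at most $1/\ell$ with probability at most $1/\ell$. With probability tending to one, then,
$$q_{\rm true}\le\ell\,e^{(1-\varepsilon/2)\ell}/T\to0.$$

Summing (4.1) over the groups, the Bayes risk is
$$\{1+o(1)\}Nh^d\|u\|^2=\{1+o(1)\}(1-\varepsilon)^{1+\alpha}\,\frac{\|u\|^2}{\mathbf V(u)J^\alpha}\,v\Bigl(\frac\ell n\Bigr)^\alpha.$$
Let $\varepsilon\to0$ and take the supremum over $u$ and $c$, using Lemma 1(i). ∎

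**Corollary 1.** *For densities on $\mathbb R^d$, $d\ge2$, which are bounded by $a$ and have total variation at most $v$, the minimax MISE is asymptotic to*
$$\frac{\gamma_d}{d\,\omega_d^{1/d}}\,v\,a^{1-1/d}\Bigl(\frac{\log n}{dn}\Bigr)^{1/d},$$
*with $\gamma_d$ as in (2.2). In particular $\gamma_2=\sqrt2$.*

**Corollary 2.** *In the critical case, the minimax MISE is asymptotic to $S^rv(2a\alpha\log n/n)^\alpha$.*

For $s=1$, $d\ge3$ and the Euclidean norm, $S$ is the explicit constant of Aubin (1976) and Talenti (1976) for the exponent $r=2d/(d+2)$.

Kernel estimators, including the sinc estimator, cannot reach even the rate in (1.2). Results of this type are well known (see Donoho, Johnstone, Kerkyacharian and Picard, 1996), and we give a short proof for the present classes.

**Theorem 4.** *There is $c_0>0$, depending on the class, such that for all large $n$, every kernel estimator with a nonrandom square integrable kernel and a nonrandom bandwidth has maximal MISE over $\mathcal P(v,a)$ at least $c_0n^{-\alpha/(1+\alpha)}$.*

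**Proof.** Use the preceding construction with $a=1$, $c=\varepsilon=\frac12$, $|u|\le\frac12$, $\int u=0$ and $h=n^{-1/(d+sr)}$. Place the $N$ perturbations at fixed sites, with independent random signs.

Let $f$ be the characteristic function of $p$, and $\varphi$ the Fourier transform of the scaled kernel. As in formula (2.8) of Hjort and Ushakov (1999),
$$\mathrm{MISE}=(2\pi)^{-d}\int\bigl\{|1-\varphi|^2|f|^2+n^{-1}|\varphi|^2(1-|f|^2)\bigr\}\,dt.$$
Let $E$ be a closed ball on which the Fourier transform of $u$ does not vanish; it does not contain the origin. For $ht\in E$, the average of $|f(t)|^2$ over the signs is at least a constant times $Nh^{2d}\asymp1/n$. Also $|f(t)|\le\frac12$ there for large $n$, by the Riemann–Lebesgue lemma and $Nh^d\to0$. Since $|1-\varphi|^2+|\varphi|^2\ge\frac12$, the average MISE is at least a constant times $h^{-d}/n=n^{-\alpha/(1+\alpha)}$. ∎

## 5. Discussion and applications

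*5.1. Sample size for a given precision.* Let $n(\varepsilon)$ be the least sample size at which some estimator has MISE at most $\varepsilon$ throughout $\mathcal P(v,a)$. Inverting (1.2) gives
$$n(\varepsilon)\sim\Bigl(\frac{\kappa\,va^{2-r-\alpha}}\varepsilon\Bigr)^{1/\alpha}\log\frac1\varepsilon\quad\text{as }\varepsilon\to0.$$
For bounded variation in the plane this is $av^2(2\pi\varepsilon^2)^{-1}\log(1/\varepsilon)$. By Theorem 4, a kernel estimator needs at least of order $\varepsilon^{-3}$ observations there.

*5.2. Least favourable densities and the normal approximation.* For bounded variation, the hardest densities have a small plateau at height $a$, with spherical holes at unknown places. In the plane the holes are shallow, and $\gamma_2=\sqrt2$ is what a quadratic approximation of $H$ predicts.

For $d\ge3$ the holes have a definite depth. When $d=3$ the density inside them is about $0.117a$, with $\gamma_3^3\approx1.089$ and $\kappa\approx0.213$. Replacing $H(x,1)$ in (2.2) by $\frac12(1-x)^2$ would give $\gamma_3^3=2$. Replacing it by $2(1-\sqrt x)^2$, which corresponds to the Gaussian experiment of Nussbaum (1996), would give $27/32$. Neither is right, because a hole contains only of order $\log n$ observations, so that Poisson large deviations decide whether it can be found. Equivalence with white noise is known to fail at low smoothness (Brown and Zhang, 1998). Here the normal approximation fails already for the leading term of the minimax MISE.

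*5.3. Estimates which are densities.* Projecting $p_n^*$ in $L^2$ onto the closed convex set $\{f\ge0,\ \int f\le1\}$ cannot increase the loss. Any missing mass can then be spread over a large set at arbitrarily small cost. This is the kind of correction studied by Glad, Hjort and Ushakov (2003), and it shows that (1.2) is attained by estimates which are themselves densities.

*5.4. Limitations.* Theorem 1 holds for every $n$, but $\eta_k$ comes from a compactness argument and is not explicit. It therefore does not give a numerical guarantee for moderate $n$. Condition (1.1) excludes $d=1$ and the smoother multivariate classes, where the familiar rate $n^{-2s/(2s+d)}$ applies. Finally, there is no counterpart for the max-MSE in our range. Since $sr<d$, a spike of fixed height can have arbitrarily small mass and arbitrarily small $\mathbf V$, so no estimator is uniformly consistent at a point.
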